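\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Beyond the Semiparametric Efficiency Bound for the Probabilities of Necessary and Sufficient Causation under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilities of necessary causation (PN) and sufficient causation (PS) are identified under ignorability and monotonicity. Tian and Wu derived the semiparametric efficiency bound $V$ and constructed estimators that attain it. We show that these estimators are asymptotically inadmissible, and we determine how much can be gained. The gain is governed by an explicit variance component $G$, contributed by the unknown set of covariate values at which the cause has no effect. For locally minimax estimators, the sharp bound on mean squared error is $V-\kappa G$, where $\kappa\in[0.5,0.64]$ is a universal constant. For lower confidence limits the sharp variance is $V-G$, while for upper limits it remains $V$. The ratio $G/V$ can be arbitrarily close to one. Our estimators are asymptotically no worse than the efficient ones uniformly over the model, and our lower limit is uniformly valid even if monotonicity fails. These guarantees need only one of the three product-rate conditions used previously. All three bounds are attained under a weak regularity condition on the no-effect set, and we prove that the gain in mean squared error requires some such condition.
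\end{abstract}

\section{Introduction}

When an exposed person falls ill, a court or a health agency may have to judge whether the exposure was responsible. The probability of necessary causation (PN) is the chance that such a person would have stayed well without the exposure. The probability of sufficient causation (PS) is the chance that exposure would have made a healthy unexposed person ill \citep{pearl}. A claim of responsibility usually requires PN to exceed a threshold, so lower confidence limits matter as much as point estimates.

Both quantities are identified under ignorability and monotonicity \citep{pearl,tianpearl}. Tian and Wu \citep{tianwu} obtained their efficient influence functions, with the propensity score known or unknown, and gave cross-fitted estimators whose asymptotic variance is the efficiency bound $V$. They also treated conditionally independent potential outcomes. Related work covers covariate-specific probabilities of causation \citep{cuellar}, bounds without monotonicity \citep{zhang}, and case--control sampling \citep{sui}. On the nuisance side, product-rate conditions cannot be avoided for black-box fits \citep{jin}, although first-order estimators of quadratic functionals can be improved when the fits converge slowly \citep{liu}.

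The bound $V$ uses monotonicity only for identification. Monotonicity also restricts the observed data, because the risk under exposure must be at least the risk without exposure at every covariate value. This inequality binds in any subpopulation that is not susceptible to the cause. It does not change the bound for regular estimators or the local minimax risk \citep[Section 25.3]{vdv}. We show that it nevertheless permits first-order improvements, without knowing the subpopulation or whether it exists.

Our contributions are the following. (1) We find the sharp bounds under monotonicity: $V-\kappa G$ for the mean squared error of locally minimax estimators, $V-G$ for lower confidence limits, and $V$ for upper limits. (2) We construct estimators that are asymptotically at least as accurate as those of \citep{tianwu} along every sequence of laws in the model. Unlike Hodges' estimator, they do not pay for the gain at nearby laws. When $G=0$ they are equivalent to the estimators of \citep{tianwu}. (3) We show that the three bounds are attained, with no margin exponent or smoothness assumption, when the no-effect set satisfies a weak regularity condition. We also show that no locally minimax estimator gains at every law with $G>0$.

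Several ideas come from earlier work. In finite dimensions, moment inequalities are known to reduce mean squared error \citep{moon}, and sign restrictions to shorten confidence intervals \citep{ketz}. One-sided information bounds over tangent cones are studied in \citep{pfanzagl,rieder}. Our constant $\kappa$ solves a half-line version of Bickel's problem of doing well at a point \citep{bickel}, and a similar reduction to a scalar problem appears in \citep{aks}. Lower limits that stay valid for any learned weight appear in \citep{luedtke,ji}, and \citep{ponomarev} tightens such limits by favouring low-variance policies. Here there is a continuum of inequalities, the binding set is unknown, and the nuisance functions are nonparametric. What is new is the exact bounds for this problem and their attainment with uniform guarantees.

Section \ref{s2} gives the setup. Section \ref{s3} presents the bounds and the estimators, and Section \ref{s4} their asymptotic properties. Section \ref{s5} evaluates the bounds in an example, Section \ref{s6} treats PS, and Section \ref{s7} concludes. Proofs are in the Appendix.

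\section{Setup}\label{s2}

\subsection{Notation}

We observe $n$ independent copies of $(X,A,Y)\sim P$. Here $X\in\R^d$, the cause $A$ and the outcome $Y$ are binary, and $Y=Y^A$ for potential outcomes $Y^0,Y^1$. The targets are
\[
\PN=P(Y^0=0\mid A=1,Y=1),\qquad \mathrm{PS}=P(Y^1=1\mid A=0,Y=0).
\]
Let $e(x)=P(A=1\mid X=x)$ and $\mu_a(x)=P(Y=1\mid A=a,X=x)$. We often omit the argument $X$, and we write $z_+=\max(z,0)$. Put
\[
\tau=\mu_1-\mu_0,\qquad v=\mu_0(1-\mu_0),\qquad p=P(A=1,Y=1),\qquad \beta=\beta(P)=\E[e\tau]/p .
\]
The \emph{null stratum} is $S=\{x:\tau(x)=0\}$. Throughout, $\xi,\xi_1,\xi_2$ are independent standard normal variables, $\Phi$ is their distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ with $0<\alpha<1/2$. The asymptotic mean squared error of estimators $T_n$ along laws $P_n$ is
\[
\AMSE(T_n;P_n)=\lim_{M\to\infty}\limsup_{n\to\infty}\E_{P_n}\min\big[n\{T_n-\beta(P_n)\}^2,\,M\big].
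\]

\subsection{Identifiability Assumptions}

\begin{assumption}[Ignorability]\label{a1}
$(Y^0,Y^1)\indep A\mid X$ and $0<e(X)<1$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a2}
$Y^0\le Y^1$.
\end{assumption}

The following facts are standard \citep{tianpearl,tianwu}.

\begin{lemma}[Identifiability]\label{l1}
Under Assumption \ref{a1}, $\PN\ge \E[we\tau]/p$ for every function $w:\R^d\to[0,1]$. If Assumption \ref{a2} also holds, then $\PN=\beta$. An observed law with $0<e<1$ is compatible with both assumptions if and only if $\tau\ge0$.
\end{lemma}

Fix a small $c>0$. Let $\mathcal P_c$ be the set of observed laws with $p\ge c$ and $0<e\le 1-c$, and let $\mathcal M_c=\{P\in\mathcal P_c:\tau\ge0\}$. Boundedness of $1/(1-e)$ is also used in the remainder estimate of \citep{tianwu}.

The alternative assumption of \citep{tianwu}, $Y^0\indep Y^1\mid X$, places no restriction on the observed law. Under it, every locally minimax estimator is asymptotically equivalent to the efficient one \citep{hajek}. Improvements of the kind studied here are therefore specific to monotonicity.

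\section{Proposed Method}\label{s3}

\subsection{Efficiency Bounds of PN}

To treat both cases together, let $\iota=1$ if the propensity score is known and $\iota=0$ otherwise. Define
\[
R=\frac{(A-e)(Y-\mu_0)}{1-e},\qquad H=\{(1-\beta)\mu_1-\mu_0\}(A-e),\qquad \phi=\frac{R-\beta AY-\iota H}{p}.
\]
The function $\phi$ is the efficient influence function in Theorems 1(a) and 2(a) of \citep{tianwu}, and $V=\E[\phi^2]$ is their bound. The new quantities are
\begin{equation}\label{eG}
\omega=1-\beta_+(1-e),\qquad D=\frac{\one_S\,\omega R}{p},\qquad
G=\E[D^2]=\frac1{p^2}\,\E\Big[\one_S\,\omega^2\,\frac{e\,v}{1-e}\Big].
\end{equation}
For $P\in\mathcal M_c$, the variables $D$ and $\phi-D$ are orthogonal, so $G\le V$. Moreover, $G>0$ exactly when $P\{0<\mu_0(X)=\mu_1(X)<1\}>0$.

The constant $\kappa$ comes from estimating a nonnegative normal mean. For $\delta:\R\to\R$, let
\[
r(\delta,h)=\E\{\delta(h+\xi)-h\}^2,\qquad
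\mathcal D=\Big\{\delta:\sup_{h\ge0}r(\delta,h)\le1\Big\},\qquad
\kappa=1-\inf_{\delta\in\mathcal D}r(\delta,0).
\]
A nonnegative, nondecreasing member of $\mathcal D$ is called a \emph{monotone rule}.

\begin{lemma}[The Scalar Problem]\label{l2}
(a) No $\delta$ has $\sup_{h\ge0}r(\delta,h)<1$.

(b) The positive part $z_+$ is a monotone rule with risk $1/2$ at zero, and $1/2\le\kappa\le1-\exp(-1)$.

(c) There is a monotone rule $\delta^*$ with $r(\delta^*,0)=1-\kappa$.

(d) For every monotone rule, $\delta(z)-z_+$ is bounded and tends to zero as $z\to+\infty$.
\end{lemma}

The lower bounds already hold on a two-parameter family of perturbations of $P\in\mathcal M_c$. Let $\phi_1=\E[\phi\mid A,X]$, $\phi_2=\phi-\phi_1$ and $\chi_n=\phi_2\one\{\tau\notin(0,n^{-1/4}]\}-D$. For $s\in\R$ and $t\ge0$, define
\begin{equation}\label{esub}
\frac{dP_{n,s,t}}{dP}=\Big(1+\frac{s\phi_1}{\sqrt n}\Big)\Big(1+\frac{s\chi_n+tD}{\sqrt n}\Big).
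\end{equation}
For large $n$ these laws belong to $\mathcal M_{c/2}$, and they have the same propensity score as $P$ if $\iota=1$. The laws with $t=0$ keep the null stratum $S$. Taking $t>0$ introduces an effect of order $n^{-1/2}$ on $S$.

\begin{thm}[Efficiency Bound for Estimators]\label{t1}
Let $P\in\mathcal M_c$.

(a) Every estimator sequence satisfies $\sup_{s\in\R,\,t\ge0}\AMSE(T_n;P_{n,s,t})\ge V$.

(b) Call $T_n$ locally minimax at $P$ if equality holds in (a). Every such sequence satisfies
\[
\sup_{s\in\R}\AMSE(T_n;P_{n,s,0})\ \ge\ V-\kappa G .
\]
\end{thm}

Part (a) is the classical bound. Part (b) limits what an estimator can gain at laws with null stratum $S$ if it may not lose anywhere nearby. The supremum over $s$ excludes superefficiency at a single law.

\begin{thm}[Efficiency Bounds for Confidence Limits]\label{t2}
Let $P\in\mathcal M_c$ with $0<\beta<1$. Then $V-G>0$. Let $L_n$ and $U_n$ be lower and upper confidence limits, each with asymptotic coverage at least $1-\alpha$ along every sequence \eqref{esub}. For all $x>0$,
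\begin{align*}
\limsup_n P\{\sqrt n(\beta-L_n)<x\}&\le\Phi\big(x/\sqrt{V-G}-z_\alpha\big),\\
\limsup_n P\{\sqrt n(U_n-\beta)<x\}&\le\Phi\big(x/\sqrt{V}-z_\alpha\big).
\end{align*}
\end{thm}

The asymmetry has a simple source. The least favourable way to raise $\beta$ increases $\tau$ on $S$, which the model allows. The opposite perturbation would make $\tau$ negative there.

\subsection{Proposed Estimator}

Clipping estimated effects at zero stratum by stratum does not work, because the biases add up. With $J$ independent normal estimates of zero effects, each of variance $G/J$, the sum of their positive parts has mean squared error $G\{1/2+(J-1)/(2\pi)\}$. This exceeds $G$ once $J\ge5$; compare \citep{fernandez}. We instead impose a single weighted inequality, whose weight is learned from a vanishing fraction of the data.

\medskip\noindent\textbf{Algorithm 1.}

\smallskip\noindent\textbf{Step 1} (splitting and fitting). Split the data into a pilot sample of size $m=\lceil n/\log n\rceil$ and a main sample of size $N=n-m$, with averages $\E_m$ and $\E_N$. Within each sample separately, cross-fit the nuisance functions over a fixed number of nearly equal folds \citep{dml}. Use $\hat e=e$ if $\iota=1$. Form $\hat R=(A-\hat e)(Y-\hat\mu_0)/(1-\hat e)$.

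\smallskip\noindent\textbf{Step 2} (pilot weight). From the pilot sample alone, choose any measurable set $\hat S$ as a guess of $S$. A default is given in Proposition \ref{p1}. Let $\check\beta$ be $\E_m[\hat R]/\E_m[AY]$ clipped to $[0,1]$, and let $\check e$ be one of the pilot propensity fits. Set
\[
\hat k(x)=\one_{\hat S}(x)\big[1-\check\beta\{1-\check e(x)\}\big]\in[0,1].
\]

\smallskip\noindent\textbf{Step 3} (main statistics). Let $\hat p=\E_N[AY]$, $\hat\beta_0=\E_N[\hat R]/\hat p$ and, if $\iota=1$, $\hat H=\{(1-\hat\beta_0)\hat\mu_1-\hat\mu_0\}(A-e)$. Compute
\begin{align*}
\hat\beta&=\hat\beta_0-\iota\,\E_N[\hat H]/\hat p, & \hat\phi&=(\hat R-\hat\beta_0AY-\iota\hat H)/\hat p,\\
\hat\theta&=\E_N[\hat k\hat R]/\hat p, & \hat D&=(\hat k\hat R-\hat\theta AY)/\hat p,
\end{align*}
together with $\hat V=\E_N[\hat\phi^2]$, $\hat G=\E_N[\hat D^2]$ and $\hat V_-=\E_N[(\hat\phi-\hat D)^2]$.

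\smallskip\noindent\textbf{Step 4} (output). For a monotone rule $\delta$, report
\begin{gather*}
\hat\beta_\delta=\hat\beta-\hat\theta+(\hat G/N)^{1/2}\,\delta\big\{\hat\theta\,(\hat G/N)^{-1/2}\big\},\\
\hat L=\hat\beta-\hat\theta-z_\alpha(\hat V_-/N)^{1/2},\qquad \hat U=\hat\beta+z_\alpha(\hat V/N)^{1/2}.
\end{gather*}

\medskip
For the positive-part rule the estimator is simply
\[
\hat\beta_{\rm pos}=\hat\beta+(-\hat\theta)_+ .
\]
We use this value for every $\delta$ if $\hat G=0$. The other denominators vanish with probability tending to zero, and the output may then be defined arbitrarily.

When $\iota=0$, $\hat\beta$ is estimator (2) of \citep{tianwu}, computed on the main sample. When $\iota=1$, it has the same influence function as their estimator (4). It is our benchmark in both cases.

\section{Asymptotic Properties}\label{s4}

We state results along arbitrary sequences of laws $P_n$. They therefore hold uniformly over any class on which the conditions hold uniformly. Norms and expectations of fitted objects are taken over a new observation.

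\subsection{Uniform Dominance and Validity}

\begin{condition}\label{c1}
The fits take values in $[0,1]$, and $\hat e\le1-c/2$. In each fold of the main sample,
\[
\|\hat e-e\|_2+\|\hat\mu_0-\mu_0\|_2+\iota\|\hat\mu_1-\mu_1\|_2=o_P(1),\qquad
\|\hat e-e\|_2\,\|\hat\mu_0-\mu_0\|_2=o_P(N^{-1/2}).
\]
The same holds in the pilot sample, with $m$ in place of $N$.
\end{condition}

This keeps one of the three products in Condition 1 of \citep{tianwu}. With a known propensity score it requires only consistency. The next two theorems assume nothing about the quality of $\hat S$.

\begin{thm}[Uniform Dominance]\label{t3}
Let Condition \ref{c1} hold along $P_n\in\mathcal M_c$, and let $\delta$ be a monotone rule.

(a) $\AMSE(\hat\beta_\delta;P_n)\le\AMSE(\hat\beta;P_n)=\limsup_nV(P_n)$.

(b) For every $x>0$,
\[
\limsup_n\Big[P_n\{\sqrt n\,|\hat\beta_{\rm pos}-\beta(P_n)|>x\}-P_n\{\sqrt n\,|\hat\beta-\beta(P_n)|>x\}\Big]\le0 .
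\]

(c) If $P_n=P$ and $G=0$, then $\hat\beta_\delta=\hat\beta+o_P(n^{-1/2})$.
\end{thm}

\begin{thm}[Uniform Validity]\label{t4}
Let Assumption \ref{a1} and Condition \ref{c1} hold along $P_n\in\mathcal P_c$, with true values $\PN_n\in[c,1-c]$. Then $\liminf_nP_n(\hat L\le\PN_n)\ge1-\alpha$. If Assumption \ref{a2} also holds, then $P_n(\PN_n\le\hat U)\to1-\alpha$.
\end{thm}

The lower limit does not need monotonicity because the variance-minimizing weight $\omega$ lies in $[0,1]$, so that Lemma \ref{l1} applies with $w=1-\hat k$.

\subsection{Asymptotic Distribution and Efficiency}

To realize the gain, the pilot set must approximate $S$ while containing little effect.

\begin{condition}\label{c2}
$P(X\in\hat S\,\triangle\,S)=o_P(1)$ and $\E[\tau\one_{\hat S}]=o_P(n^{-1/2})$.
\end{condition}

\begin{thm}[Attainment of the Bounds]\label{t5}
Let $\delta$ be a monotone rule.

(a) If Conditions \ref{c1} and \ref{c2} hold along $P_n\in\mathcal M_c$, with $V(P_n)\to V$ and $G(P_n)\to G$, then
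\[
\sqrt n\{\hat\beta_\delta-\beta(P_n)\}\xrightarrow{d}\sqrt{V-G}\,\xi_1+\sqrt G\,\delta(\xi_2).
\]
The AMSE is thus $V-G/2$ for $\hat\beta_{\rm pos}$ and $V-\kappa G$ for $\hat\beta_{\delta^*}$.

(b) If the conditions hold at a fixed $P\in\mathcal M_c$, then for all $s\in\R$ and $t\ge0$,
\[
\AMSE(\hat\beta_\delta;P_{n,s,t})=V-G+G\,r(\delta,t\sqrt G).
\]
Hence $\hat\beta_{\delta^*}$ is locally minimax and attains the bound in Theorem \ref{t1}(b).

(c) If also $0<\beta<1$, then $\hat L$ and $\hat U$ meet the coverage requirement of Theorem \ref{t2} and attain its bounds for every $x>0$.
\end{thm}

Theorems \ref{t3} and \ref{t5} show that the efficient estimator is asymptotically inadmissible. By Lemma \ref{l2}(b), the explicit estimator $\hat\beta_{\rm pos}$ achieves at least 79\% of the largest possible gain.

For $\hat L$ we claim uniform validity, but not uniform dominance. If $\hat S$ contains an appreciable effect, $\hat L$ can be more conservative than the Wald limit, which is the case $\hat S=\emptyset$. One can guard against this by splitting $\alpha$ between the two limits and reporting the larger.

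We now give a default pilot set. Let $\ell_n=1/\log\log n$, let $|\cdot|$ be the maximum norm, and tile $\R^d$ by a grid of half-open cubes of side $\ell_n$. Flag a cube $B$ if $\E_m[\one_B\hat R]>m^{-1/4}$, and set
\begin{equation}\label{eS}
\hat S=\big\{x:\ |x|\le1/\ell_n\text{ and no flagged cube meets }\{y:|y-x|\le\ell_n\}\big\}.
\end{equation}

\begin{proposition}[Learning the Null Stratum]\label{p1}
Let Condition \ref{c1} hold at $P\in\mathcal M_c$. Suppose that $\{\tau>0\}$ coincides with a closed set $F$ up to a $P$-null set. Suppose also that, for some $q<\infty$ and all small $\ell>0$,
\[
\E\big[e\tau\,\one\{|X-x|\le\ell\}\big]\ge\exp(-\ell^{-q})\qquad\text{for all }x\in F\text{ with }|x|\le1/\ell .
\]
Then the set \eqref{eS} satisfies Condition \ref{c2}.
\end{proposition}

Neither $F$ nor $q$ needs to be known. The hypothesis holds whenever $X$ takes finitely many values. It also holds, for example, for nondegenerate Gaussian covariates with $e$ bounded away from zero and $\tau(x)=\min\{(x_1)_+^{\,j},1/2\}$, for any $j>0$. Some restriction on the null stratum is unavoidable.

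\begin{proposition}[No Gain at Every Law]\label{p2}
Suppose $T_n$ is locally minimax at every monotone law with $X$ uniform on $[0,1]$ and $e=\mu_0=1/2$. Then one of these laws has $G>0$ and $\AMSE(T_n;P)=V$.
\end{proposition}

\section{Numerical Illustration}\label{s5}

Let $X$ be uniform on $\{0,1\}$, with $\mu_0(0)=\mu_1(0)=0.5$, $\mu_0(1)=0.1$, $\mu_1(1)=0.9$ and $e(1)=0.5$. The table evaluates the formulas of Section \ref{s3}; no simulation is involved.

\begin{center}
\begin{tabular}{clcccc}
\toprule
$e(0)$ & Propensity score & $\beta$ & $V$ & $V-G/2$ & $V-G$\\
\midrule
0.5 & unknown & $4/7$ & 1.15 & 0.89 & 0.63\\
0.5 & known & $4/7$ & 0.99 & 0.73 & 0.47\\
0.9 & unknown & $4/9$ & 5.62 & 3.09 & 0.55\\
0.9 & known & $4/9$ & 5.51 & 2.98 & 0.44\\
\bottomrule
\end{tabular}
\end{center}

In this example the inequality is worth more than knowledge of the propensity score. As $e(0)\to1$, $V$ diverges while $V-G$ stays bounded, so $G/V\to1$.

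\section{Extension to the Probability of Sufficient Causation}\label{s6}

Set $A'=1-A$, $Y'=1-Y$ and $(Y')^a=1-Y^{1-a}$. This relabelling preserves both assumptions and the function $\tau$. It replaces $(e,\mu_0,\mu_1)$ by $(1-e,1-\mu_1,1-\mu_0)$, and the PN of the relabelled data is $\gamma=\mathrm{PS}$. Substituting in \eqref{eG} gives the following.

\begin{corollary}[Efficiency Bounds of PS]
Theorems \ref{t1}--\ref{t5} hold for PS when their hypotheses and Algorithm 1 are applied to $(X,A',Y')$. In that case $V$ is the efficiency bound for PS in \citep{tianwu}, and
\[
G=\frac{1}{P(A=0,Y=0)^2}\,\E\Big[\one_S\,(1-\gamma e)^2\,\frac{(1-e)\,v}{e}\Big].
\]
\end{corollary}

\section{Conclusion}\label{s7}

Monotonicity carries statistical information beyond identification. When part of the population does not respond to the cause, the bound $V$ is replaced by $V-\kappa G$ for estimation and by $V-G$ for lower confidence limits. When $G=0$, Theorems \ref{t1} and \ref{t2} confirm the optimality of the estimators of \citep{tianwu}.

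We have not found $\kappa$ or $\delta^*$ in closed form. The default pilot set is designed for generality, and faster choices would be preferable in small samples; Theorems \ref{t3} and \ref{t4} apply to any of them. Ordered doses and multiple causes, where more inequalities can bind, are natural next cases.

\begin{thebibliography}{99}\small
\bibitem{aks} T. Armstrong, P. Kline and L. Sun. Adapting to misspecification. \emph{Econometrica}, 2025.
\bibitem{bickel} P. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 1983.
\bibitem{bcs} L. Brown, A. Cohen and W. Strawderman. A complete class theorem for strict monotone likelihood ratio with applications. \emph{Ann. Statist.}, 1976.
\bibitem{brownlow} L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 1996.
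\bibitem{dml} V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 2018.
\bibitem{cuellar} M. Cuellar and E. Kennedy. A non-parametric projection-based estimator for the probability of causation, with application to water sanitation in Kenya. \emph{J. R. Stat. Soc. A}, 2020.
\bibitem{fernandez} M. Fern\'andez, C. Rueda and B. Salvador. Parameter estimation under orthant restrictions. \emph{Canad. J. Statist.}, 2000.
\bibitem{hajek} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Sixth Berkeley Symposium}, 1972.
\bibitem{hl} J. Hodges and E. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Second Berkeley Symposium}, 1951.
\bibitem{ji} W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
\bibitem{jin} J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
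\bibitem{ketz} P. Ketz and A. McCloskey. Short and simple confidence intervals when the directions of some effects are known. \emph{Rev. Econ. Stat.}, 2025.
\bibitem{liu} L. Liu, R. Mukherjee and J. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391, 2026.
\bibitem{luedtke} A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 2016.
\bibitem{moon} H. Moon and F. Schorfheide. Estimation with overidentifying inequality moment conditions. \emph{J. Econometrics}, 2009.
\bibitem{pearl} J. Pearl. Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese}, 1999.
\bibitem{pfanzagl} J. Pfanzagl and W. Wefelmeyer. \emph{Contributions to a General Asymptotic Statistical Theory}. Springer, 1982.
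\bibitem{ponomarev} K. Ponomarev and V. Semenova. On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443, 2024.
\bibitem{rieder} H. Rieder. One-sided confidence about functionals over tangent cones. Preprint, 2000.
\bibitem{sui} Z. Sui, H. Zhang, J. Xu and M. Zeng. Retrospective causal attribution under case-control sampling. arXiv:2609.07721, 2026.
\bibitem{tianpearl} J. Tian and J. Pearl. Probabilities of causation: bounds and identification. \emph{Ann. Math. Artif. Intell.}, 2000.
\bibitem{tianwu} Z. Tian and P. Wu. Semiparametric efficient inference for the probability of necessary and sufficient causation. arXiv:2407.10185, 2024.
\bibitem{vdv} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{zhang} Zhang et al. Statistical inference for the probability of necessity for causal attribution. arXiv:2504.08294, 2025.
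\end{thebibliography}

\section*{Appendix}

\section*{Proof of Lemma \ref{l1}}

Under Assumption \ref{a1}, $p\,\PN=\E[e\,P(Y^0=0,Y^1=1\mid X)]$. The conditional probability is nonnegative and equals $\tau+P(Y^0=1,Y^1=0\mid X)$. It is therefore at least $\tau_+\ge w\tau$. Under Assumption \ref{a2} it equals $\tau$, so $\tau\ge0$ and $\PN=\beta$. Conversely, if $\tau\ge0$, take $Y^a=\one\{\Phi(\xi)\le\mu_a(X)\}$ with $\xi$ independent of $(A,X)$. \qed

\section*{Proof of Lemma \ref{l2}}

Let $\delta\in\mathcal D$, $g(z)=\delta(z)-z$ and $B(h)=\E g(h+\xi)$. Since $g\in L_2(\Phi)$, the function $B$ is smooth, with $B'(h)=\E[\xi g(h+\xi)]$. Hence $r(\delta,h)=1+2B'(h)+\E g(h+\xi)^2$, and
\begin{equation}\label{eode}
B(h)^2\le\E g(h+\xi)^2\le-2B'(h),\qquad h\ge0 .
\end{equation}
We argue as in \citep{hl}. If $B(h_0)<0$ for some $h_0\ge0$, then $B$ stays negative on $[h_0,\infty)$ while $(1/B)'\ge1/2$ there. This is impossible, so $B\ge0$ on $[0,\infty)$.

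(a) If $\sup_hr(\delta,h)<1$, then $B'$ is bounded above by a negative constant, contradicting $B\ge0$.

(b) We have $|(h+\xi)_+-h|\le|\xi|$ for $h\ge0$, and $\E\xi_+^2=1/2$. For any $\delta\in\mathcal D$, the inequality $B(1)\ge0$ and a change of measure as in \citep{brownlow} give
\[
1\le\E\delta(1+\xi)=\E[\delta(\xi)\exp(\xi-1/2)]\le\{r(\delta,0)\exp(1)\}^{1/2}.
\]

(c) We first record a compactness property.
\begin{quote}
(C) If $\limsup_jr(\delta_j,h)\le\bar r(h)<\infty$ for all $h\ge0$, then some $\delta$ has $r(\delta,h)\le\bar r(h)$ for all $h\ge0$.
\end{quote}
Indeed, $(\delta_j)$ is eventually bounded in $L_2(\Phi)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge almost everywhere to some $\delta$. Convexity of $r(\cdot,h)$ and Fatou's lemma give (C).

By (C), the infimum defining $\kappa$ is attained at some $\delta$. Taking its positive part, we may assume $\delta\ge0$. We make it monotone by the method of \citep{bcs}. Let $Z\sim N(h,1)$ under $\Pr_h$. For $y>0$, define $c_y\in[-\infty,\infty]$ by $\Pr_y(Z>c_y)=\Pr_y\{\delta(Z)>y\}$. By the Neyman--Pearson lemma,
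\begin{equation}\label{enp}
(y-h)\big[{\textstyle\Pr_h}(Z>c_y)-{\textstyle\Pr_h}\{\delta(Z)>y\}\big]\le0 .
\end{equation}
For $y<y'$ this gives $\Pr_y(Z>c_{y'})\le\Pr_y\{\delta(Z)>y'\}\le\Pr_y(Z>c_y)$, so $c_y$ is nondecreasing in $y$. Put $\delta^*(z)=\int_0^\infty\one\{z>c_y\}\,dy$. This function is nonnegative and nondecreasing. For each $z$, we have $\one\{\delta^*(z)>y\}=\one\{z>c_y\}$ for all but at most one $y$. Since
\[
r(\delta,h)=h^2+\int_0^\infty2(y-h)\,{\textstyle\Pr_h}\{\delta(Z)>y\}\,dy,
\]
and likewise for $\delta^*$, \eqref{enp} gives $r(\delta^*,h)\le r(\delta,h)$ for all $h\ge0$. In particular $\delta^*$ is finite, and it is the required rule.

(d) Integrating \eqref{eode} over $h\ge0$ gives $\int g(z)^2\Phi(z)\,dz\le2B(0)<\infty$. Because $z+g(z)$ is nondecreasing, $|g(z)|\ge\varepsilon$ forces $|g|\ge\varepsilon/2$ on an interval of length $\varepsilon/2$ with endpoint $z$. Thus $g(z)\to0$ as $z\to+\infty$. Boundedness follows because $0\le\delta(z)\le\delta(z_0)$ for $z\le z_0$. \qed

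\section*{Preliminary Identities}

For any functions $\bar e<1$ and $\bar\mu_0$, conditioning on $A$ gives
\begin{equation}\label{edr}
\E\Big[\frac{(A-\bar e)(Y-\bar\mu_0)}{1-\bar e}\,\Big|\,X\Big]=e\tau+\frac{(e-\bar e)(\mu_0-\bar\mu_0)}{1-\bar e}.
\end{equation}
In the same way,
\begin{gather*}
\E[R^2\mid X]=\frac{ev}{1-e}+e\tau(1-2\mu_0),\qquad \E[RAY\mid X]=ev+e\tau(1-\mu_0),\\
\E[R(A-e)\mid X]=e(1-e)\tau .
\end{gather*}
For $k:\R^d\to[0,1]$, put $\theta_k=\E[ke\tau]/p$ and $D_k=(kR-\theta_kAY)/p$. On $\mathcal P_c$, both $\phi$ and $D_k$ have mean zero and are bounded by a constant depending only on $c$. On $\mathcal M_c$, the identities above give
\begin{equation}\label{ecov}
\begin{split}
\E[D_k^2]&=p^{-2}\,\E\Big[k^2\frac{ev}{1-e}\Big]+O(\theta_k),\\
\E[D_k(\phi-D_k)]&=p^{-2}\,\E\Big[k(\omega-k)\frac{ev}{1-e}\Big]+O(\theta_k),
\end{split}
\end{equation}
with constants depending only on $c$. For $k=\one_S\omega$ we have $\theta_k=0$ and $D_k=D$. This proves the formula in \eqref{eG} and the orthogonality of $D$ and $\phi-D$.

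We also need a lower bound on the variance. Let $w=1-k$ and $\beta_w=\beta-\theta_k=\E[we\tau]/p$, so that $p(\phi-D_k)=wR-\beta_wAY-\iota H$. The second moment of this variable given $X$ is at least its squared mean given $X$ plus the average over $A$ of its variance given $(A,X)$. That sum is at least
\[
e^2\big[\{(w-\beta_w)\mu_1-w\mu_0\}^2+(w-\beta_w)^2\mu_1(1-\mu_1)+w^2\mu_0(1-\mu_0)\big].
\]
The bracket is the second moment of $(w-\beta_w)I_1-wI_0$ for independent $I_a\sim\mathrm{Bernoulli}(\mu_a)$. Restricting to $I_1=1$ shows that, on $\mathcal P_c$,
\begin{equation}\label{evar}
p^2\,\E(\phi-D_k)^2\ \ge\ \E\big[e^2\mu_1\min\{(w-\beta_w)^2,\beta_w^2\}\big].
\end{equation}

\section*{Proof of Theorem \ref{t1}}

\emph{Step 1: the laws \eqref{esub} lie in the model.} Direct calculation gives
\begin{align*}
p\phi_1&=\{(1-\beta)\mu_1-\mu_0\}\{A-\iota(A-e)\},\\
p\phi_2&=\Big\{(1-\beta)A-\frac{(1-A)e}{1-e}\Big\}(Y-\mu_A).
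\end{align*}
The first factor in \eqref{esub} changes only the law of $(A,X)$. It depends on $X$ alone if $\iota=1$. The second factor has the form $1+n^{-1/2}d_A(X)(Y-\mu_A)$ with $d_0,d_1$ bounded uniformly in $n$. It replaces $\mu_a$ by $\mu_a+n^{-1/2}d_a\mu_a(1-\mu_a)$.

On $S$ we have $\chi_n=-\beta e(Y-\mu_0)/p$ in both arms. Hence $d_1-d_0=t\omega/\{p(1-e)\}\ge0$ there. Where $0<\tau\le n^{-1/4}$, the regressions do not change. Where $\tau>n^{-1/4}$, they change by $O(n^{-1/2})$. This proves the claims made after \eqref{esub}.

\emph{Step 2: local asymptotic normality.} Write $Q=P_{n,s,t}$ and $dQ/dP=1+n^{-1/2}g_n$. The $g_n$ are uniformly bounded, have mean zero, and converge in $L_2(P)$ to $g=s(\phi-D)+tD$. Expanding the logarithm,
\begin{equation}\label{elan}
\log\frac{dQ^n}{dP^n}=\frac1{\sqrt n}\sum_{i=1}^ng(X_i,A_i,Y_i)-\frac{s^2(V-G)+t^2G}{2}+o_P(1).
\end{equation}
Apply \eqref{edr} under $Q$, taking $\bar e$ and $\bar\mu_0$ from $P$. Since $\iota\E_QH=0$, we get $p\,\E_Q\phi=p(Q)\{\beta(Q)-\beta\}+O(1/n)$. Also $\E_Q\phi=n^{-1/2}\E[\phi g_n]$. Therefore
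\begin{equation}\label{eder}
\sqrt n\{\beta(P_{n,s,t})-\beta\}\to s(V-G)+tG .
\end{equation}

\emph{Step 3: the limit problem.} Let $\bar V$ and $V_0$ be the suprema in parts (a) and (b). We may assume $\bar V<\infty$, so that $\sqrt n(T_n-\beta)$ is tight under $P$. Put $a=\sqrt{V-G}$ and $b=\sqrt G$. Along a subsequence, this statistic and the normalized sums of $\phi-D$ and $D$ converge jointly under $P$ to $(W,aZ_1,bZ_2)$.

By \eqref{elan} and Le Cam's third lemma \citep[Theorem 6.6]{vdv}, they also converge under $P_{n,s,t}$. In that limit the $Z_j\sim N(h_j,1)$ are independent, with $h=(sa,tb)$, and the law of $W$ given $(Z_1,Z_2)$ does not depend on $h$. If $a$ or $b$ is zero, we take the corresponding $Z_j$ to be an independent $N(h_j,1)$ variable with $h_j$ arbitrary. By \eqref{eder} and monotone convergence in $M$,
\[
\E_h(W-ah_1-bh_2)^2\le\bar V\qquad\text{for all }h_1\in\R,\ h_2\ge0 .
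\]
When $h_2=0$, the same holds with $V_0$ in place of $\bar V$.

\emph{Step 4: reduction to one dimension.} Give $h_1$ the prior $N(0,\lambda)$, and let $\rho=\lambda/(1+\lambda)$. Then $h_1-\rho Z_1\sim N(0,\rho)$ is independent of $(W,Z_1,Z_2)$. The averaged risk is therefore
\[
a^2\rho+\E(W-a\rho Z_1-bh_2)^2 .
\]
If $b=0$, letting $\lambda\to\infty$ proves both parts.

If $b>0$, let $\delta_\lambda(z)=\E[W-a\rho Z_1\mid Z_2=z]/b$, which does not depend on $h_2$. By Jensen's inequality, the averaged risk is at least $a^2\rho+b^2r(\delta_\lambda,h_2)$. Letting $\lambda\to\infty$ and using (C), we obtain $\delta$ with
\[
\sup_{h\ge0}r(\delta,h)\le\frac{\bar V-a^2}{b^2},\qquad r(\delta,0)\le\frac{V_0-a^2}{b^2}.
\]
Lemma \ref{l2}(a) gives $\bar V\ge a^2+b^2=V$. If $\bar V=V$, then $\delta\in\mathcal D$, so $V_0\ge a^2+(1-\kappa)b^2=V-\kappa G$. \qed

\section*{Proof of Theorem \ref{t2}}

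Apply \eqref{evar} with $k=\one_S\omega$. Then $\beta_w=\beta$, and $w-\beta$ equals $-\beta e$ on $S$ and $1-\beta$ elsewhere. Hence $V-G>0$.

Fix $x'>x$, and let $Q_n=P_{n,s,0}$ with $s=-x'/(V-G)$. By \eqref{eder}, $\beta(Q_n)<\beta-x/\sqrt n$ for large $n$. The event $\{\sqrt n(\beta-L_n)<x\}$ thus has $Q_n$-probability at most $\alpha+o(1)$. The log likelihood ratio \eqref{elan} has limiting standard deviation $x'/\sqrt{V-G}$. By the Neyman--Pearson lemma, the $P$-probability of the event is at most $\Phi(x'/\sqrt{V-G}-z_\alpha)+o(1)$. Now let $x'\downarrow x$.

For $U_n$, use $s=t=x'/V$. The limit in \eqref{eder} is then $x'$, and the standard deviation in \eqref{elan} is $x'/\sqrt V$. \qed

\section*{Proof of Theorem \ref{t3}}

Write $k=\hat k$, $\theta=\theta_{\hat k}$ and $\mathbb G f=\sqrt N\,\E_N[f]$. The function $k$ is independent of the main sample.

\emph{Step 1: linear expansions.} This step holds along any $P_n\in\mathcal P_c$ satisfying Condition \ref{c1}. Fix a main fold, and condition on the pilot sample and the other folds. By \eqref{edr} and the Cauchy--Schwarz inequality, $k(\hat R-R)$ has mean $o_P(N^{-1/2})$. Its second moment is $o_P(1)$, because $|\hat R-R|$ is at most a constant times $|\hat e-e|+|\hat\mu_0-\mu_0|$. Chebyshev's inequality in each fold gives $\mathbb G\{k(\hat R-R)\}=o_P(1)$. The same holds with $1$ in place of $k$. In particular, $\hat\beta_0-\beta=O_P(N^{-1/2})$.

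If $\iota=1$, the same argument gives $\mathbb G\{(\hat\mu_a-\mu_a)(A-e)\}=o_P(1)$. Since $\mathbb G\{\mu_1(A-e)\}=O_P(1)$, it follows that $\mathbb G(\hat H-H)=o_P(1)$.

Now $\hat\beta-\beta=\E_N[\hat R-\beta AY-\iota\hat H]/\hat p$ and $\hat\theta-\theta=\E_N[k\hat R-\theta AY]/\hat p$, with $\hat p/p\to1$ in probability. Therefore
\begin{equation}\label{elin}
\sqrt N(\hat\beta-\beta)=\mathbb G\phi+o_P(1),\qquad \sqrt N(\hat\theta-\theta)=\mathbb GD_k+o_P(1).
\end{equation}
By Markov's inequality, $\hat\phi-\phi$ and $\hat D-D_k$ have empirical second moments $o_P(1)$. Thus $\hat V$, $\hat G$ and $\hat V_-$ differ by $o_P(1)$ from $V$, $\E D_k^2$ and $\E(\phi-D_k)^2$, respectively. The same expansion in the pilot sample gives $\check\beta-\beta_+=o_P(1)$, and hence
\begin{equation}\label{ek}
\|k-\one_{\hat S}\,\omega\|_2=o_P(1).
\end{equation}

\emph{Step 2: subsequential limits.} Now let $P_n\in\mathcal M_c$, so that $\theta\ge0$. The quantities
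\[
a_n^2=\E(\phi-D_k)^2,\qquad b_n^2=\E D_k^2,\qquad \varrho_n=\E[D_k(\phi-D_k)],\qquad u_n=\sqrt N\theta
\]
depend only on the pilot sample. The first three are bounded, and we regard $u_n$ as an element of $[0,\infty]$. Every subsequence has a further subsequence along which they converge jointly in law to $(a^2,b^2,\varrho,u)$, and along which $V(P_n)\to V_\infty=a^2+2\varrho+b^2$. By \eqref{ecov} and \eqref{ek}, $\varrho_n/(1+u_n)=o_P(1)$. So $\varrho=0$ almost surely on $\{u<\infty\}$.

Given the pilot sample, $(\mathbb G(\phi-D_k),\mathbb GD_k)$ is a normalized sum of independent, uniformly bounded, centred vectors. At each argument, its characteristic function differs from that of the normal law with the same covariance by $O(N^{-1/2})$, uniformly in $k$. It therefore converges, jointly with the four quantities, to a vector $(W_1,W_2)$. Given $(a,b,\varrho,u)$, this vector is centred normal with variances $a^2,b^2$ and covariance $\varrho$.

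Let $\zeta(z)=\delta(z)-z_+$. Define $J(y,\sigma)=(-y)_++\sigma\zeta(y/\sigma)$ for $\sigma>0$, with $J(y,0)=(-y)_+$ and $J(\infty,\sigma)=0$. Then
\[
\sqrt N(\hat\beta_\delta-\hat\beta)=J(\sqrt N\hat\theta,\hat G^{1/2}).
\]
By Lemma \ref{l2}(d), $J$ is continuous on $(-\infty,\infty]\times[0,\infty)$, except where $\sigma>0$ and $y/\sigma$ is one of the countably many jumps of $\delta$. The point $(u+W_2,b)$ avoids this set almost surely. Since $N/n\to1$,
\[
\sqrt n\{\hat\beta_\delta-\beta(P_n)\}\xrightarrow{d}\Gamma=W_1+W_2+J(u+W_2,b).
\]
Condition on $(a,b,\varrho,u)$. If $u=\infty$ or $b=0$, the last term vanishes and $\Gamma\sim N(0,V_\infty)$. Otherwise $\varrho=0$, and with $h=u/b\ge0$,
\begin{equation}\label{elim}
\Gamma\overset{d}{=}a\xi_1+b\{\delta(h+\xi_2)-h\},\qquad a^2+b^2=V_\infty .
\end{equation}

\emph{Step 3: conclusions.} (a) The second moment of \eqref{elim} is $a^2+b^2r(\delta,h)\le V_\infty$. Hence every subsequential limit has $\E\Gamma^2\le V_\infty$. By \eqref{elin}, the corresponding limit for $\hat\beta$ is $N(0,V_\infty)$. This proves (a).

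(b) For the positive part, $|\delta(h+\xi_2)-h|\le|\xi_2|$. Also, $\Pr(|a\xi_1+y|\ge x)$ is a nondecreasing function of $|y|$. So $\Pr(|\Gamma|\ge x)\le\Pr(\sqrt{V_\infty}\,|\xi|\ge x)$, and the portmanteau theorem gives (b).

(c) Since $\omega\ge e>0$, $G=0$ implies $v\one_S=0$ almost surely. Splitting according to whether $\tau>n^{-1/4}$,
\[
\E[kev]\le P(0<\tau\le n^{-1/4})+n^{1/4}p\,\theta .
\]
By \eqref{ecov}, $b_n^2/(1+u_n)=o_P(1)$. So in every subsequential limit, $u=\infty$ or $b=0$ almost surely, and $J(u+W_2,b)=0$. \qed

\section*{Proof of Theorem \ref{t4}}

Let $k=\hat k$ and $w=1-k$. By Lemma \ref{l1}, $\beta_w\le\PN_n$. By \eqref{elin},
\[
\sqrt N(\hat\beta-\hat\theta-\beta_w)=\mathbb G(\phi-D_k)+o_P(1).
\]
Let $\mathcal E_n=\{\beta_w\ge\PN_n-n^{-1/4}\}$, an event determined by the pilot sample. Since $\hat L\le\beta_w+O_P(n^{-1/2})$, we have $P_n(\hat L>\PN_n,\ \mathcal E_n^c)\to0$.

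On $\mathcal E_n$ we bound the variance from below. In the right side of \eqref{evar}, replace $\beta_w$ by $\PN_n$, and $w$ by $w^\circ=1-\one_{\hat S}\,\omega$. By \eqref{ek}, this changes it by $o_P(1)$. The function $w^\circ$ equals $1$ or $\beta_+(1-e)$, and $\beta_+\le\PN_n$. Thus $|w^\circ-\PN_n|\ge ce$, and also $\PN_n\ge ce$. By Jensen's inequality,
\[
p^2\,\E(\phi-D_k)^2\ge c^2\,\E[e^4\mu_1]-o_P(1)\ge c^2p^4-o_P(1)\qquad\text{on }\mathcal E_n .
\]
The central limit theorem given the pilot sample, together with the consistency of $\hat V_-$, now gives $P_n(\hat L>\beta_w,\ \mathcal E_n)\le\alpha+o(1)$. This proves the first claim.

Under Assumption \ref{a2}, $\beta=\PN_n$, and \eqref{evar} with $k=0$ bounds $V(P_n)$ away from zero. The claim for $\hat U$ then follows from \eqref{elin}. \qed

\section*{Proof of Theorem \ref{t5}}

Condition \ref{c2} and \eqref{ek} give $\theta_{\hat k}=o_P(n^{-1/2})$ and $\|D_{\hat k}-D\|_2=o_P(1)$. Chebyshev's inequality given the pilot sample yields $\mathbb G(D_{\hat k}-D)=o_P(1)$. Since $m/n\to0$, \eqref{elin} becomes
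\begin{equation}\label{efin}
\sqrt n(\hat\beta-\hat\theta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n(\phi-D)_i+o_P(1),\qquad
\sqrt n\,\hat\theta=\frac1{\sqrt n}\sum_{i=1}^n(D)_i+o_P(1),
\end{equation}
where the subscript denotes evaluation at observation $i$. Also $(\hat V,\hat G,\hat V_-)\to(V,G,V-G)$ in probability. The two sums are asymptotically independent and normal, with variances $V-G$ and $G$. The continuity properties of $J$ give (a).

For fixed $P$, \eqref{elan} implies contiguity, so the remainders stay negligible under $P_{n,s,t}$. By Le Cam's third lemma, the two limits in \eqref{efin} acquire the means $s(V-G)$ and $tG$. Subtracting \eqref{eder} and writing $h=t\sqrt G$,
\[
\sqrt n\{\hat\beta_\delta-\beta(P_{n,s,t})\}\xrightarrow{d}\sqrt{V-G}\,\xi_1+\sqrt G\,\{\delta(h+\xi_2)-h\}.
\]
This proves (b). In the same way,
\begin{align*}
\sqrt n\{\beta(P_{n,s,t})-\hat L\}&\xrightarrow{d}N\big(tG+z_\alpha\sqrt{V-G},\ V-G\big),\\
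\sqrt n\{\hat U-\beta(P_{n,s,t})\}&\xrightarrow{d}N\big(z_\alpha\sqrt V,\ V\big).
\end{align*}
Coverage follows because $t\ge0$. Taking $s=t=0$ gives equality in Theorem \ref{t2}. \qed

\section*{Proof of Proposition \ref{p1}}

Fix a pilot fold and condition on the other pilot folds. The cubes are disjoint and $\hat R$ is bounded, so the variances of $\one_B\hat R$ have a bounded sum over all cubes $B$. By \eqref{edr} and Condition \ref{c1}, the biases are $o_P(m^{-1/2})$ uniformly in $B$. Hence
\[
\sup_B\big|\E_m[\one_B\hat R]-\E[\one_Be\tau]\big|=O_P(m^{-1/2}).
\]
We work on the event, of probability tending to one, that this supremum is below $m^{-1/4}$.

Let $x\in F$ with $|x|\le1/\ell_n$. The ball of radius $\ell_n$ about $x$ meets at most $3^d$ cubes. For large $n$, one of them satisfies
\[
\E[\one_Be\tau]\ge3^{-d}\exp\{-(\log\log n)^q\}>2m^{-1/4},
\]
and is therefore flagged. So $\hat S\cap F=\emptyset$, which gives $\E[\tau\one_{\hat S}]=0$ and $P(X\in\hat S\setminus S)=0$.

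A cube disjoint from $F$ is not flagged. Thus $\hat S$ contains every $x$ with $|x|\le1/\ell_n$ whose distance from $F$ exceeds $2\ell_n$. Since $F$ is closed, these sets increase to $F^c$. Hence $P(X\in S\setminus\hat S)\to0$. \qed

\section*{Proof of Proposition \ref{p2}}

For $f:[0,1]\to[0,1]$, let $Q_f$ be the law in the statement with $\mu_1=1/2+f/4$. If $f>0$ everywhere, then $G=0$. In Step 3 of the proof of Theorem \ref{t1}, $W$ is then a minimax estimator of the unrestricted normal mean $ah_1$. The only such estimator is $aZ_1$, by its admissibility \citep{hl} and strict convexity of the loss. This holds along every subsequence, so $\sqrt n(T_n-\beta)\to N(0,V)$ in law under $Q_f$.

Let $(M_j)$ take each positive integer value infinitely often. Write
\[
\mathcal R_j(Q)=\E_Q\min\big[n_j\{T_{n_j}-\beta(Q)\}^2,M_j\big].
\]
We choose the integers $n_j$ and increasing finite unions of dyadic intervals $F_j$ recursively, starting from $n_0=1$ and $F_0=\emptyset$. Take a negative power of two $\varepsilon_j\le4^{-j}/n_{j-1}$, and put $f_j=\one_{F_{j-1}}+\varepsilon_j\one_{F_{j-1}^c}$. By the first paragraph, we can choose $n_j>n_{j-1}$ with
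\[
\mathcal R_j(Q_{f_j})\ge\E\min\{V(Q_{f_j})\xi^2,M_j\}-1/j .
\]
Cut $F_{j-1}^c$ into dyadic cells of length $\ell$, and cut each cell into $1/\varepsilon_j$ equal pieces. Form a random set $F'$ by adding to $F_{j-1}$ one piece from each cell, chosen uniformly and independently. Every $Q_{\one_{F'}}$ has the same value of $\beta$ as $Q_{f_j}$. The mixture of their $n_j$-fold products agrees with $Q_{f_j}^{n_j}$ on the event that no two covariates share a cell. The total variation distance is therefore at most $n_j^2\ell$. For small $\ell$, some realization $F_j$ of $F'$ satisfies $\mathcal R_j(Q_{\one_{F_j}})\ge\mathcal R_j(Q_{f_j})-1/j$.

Let $F=\bigcup_jF_j$ and $P=Q_{\one_F}$. The measure of $F$ is at most $1/3$, so $G(P)>0$. The measure of $F\setminus F_j$ is at most $4^{-j}/n_j$. Consequently, the $n_j$-fold products of $P$ and $Q_{\one_{F_j}}$ are within $4^{-j}$ in total variation, and the two values of $\beta$ differ by $O(1/n_j)$. Also $f_j\to\one_F$ in $L_1$, so $V(Q_{f_j})\to V(P)$. Along the indices with $M_j=M$, we obtain
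\[
\liminf_j\mathcal R_j(P)\ge\E\min\{V(P)\xi^2,M\}.
\]
Letting $M\to\infty$ gives $\AMSE(T_n;P)\ge V(P)$. Local minimaxity gives the reverse inequality. \qed

\end{document}
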